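# Learning a Linear Quantizer from Noisy Patterns: A Quadratic Lower Bound and Matching Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many training patterns from an arbitrary source are needed to design a codebook whose expected relative Hamming distortion is within $\eta$ of that of the best binary linear $(N,k)$ code. Let $k$ be large and $\eta$ small, with $\eta\ge e^{-k}$, and let $N/k$ be a sufficiently large constant. The answer has order $k^2/\eta^2$ for codebooks of $2^k$ words. It has order $k^2/(s\eta)$ for codebooks of $2^{k+s}$ words, when $s$ lies between 1 and a small multiple of $k$. For fixed $\eta$, the order $k^2/(s+1)$ persists at all greater lengths. Our main construction shows that order $k^2/(s+1)$ is necessary even for uniformly drawn codewords of a code of large minimum distance, received over a known additive channel on which the code is reliable. The errors of this channel are dependent. The upper bounds ignore computing time.

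**Keywords**—Linear code, Vector quantization, Sample size, Minimax lower bound, Algebraic geometry codes.

## 1. INTRODUCTION

A receiver that does not know the sender's code can try to learn it by training a vector quantizer on the channel output. Rampone [1] proposed this approach for a binary linear code of $L=2^k$ words on the binary symmetric channel (BSC). For fixed noise and accuracy, and assuming correct clustering, his majority-vote analysis uses order $L\ln L$ patterns.

That analysis estimates each codeword separately, although without noise about $k$ patterns determine the code. Taking the average distortion criterion of [1, Section 2], we ask two questions.

QUESTION 1. How far can linearity reduce the training set, if the errors are not assumed independent?

QUESTION 2. How much is saved by allowing the inferred codebook to be larger than the code?

At a small fixed tolerance, and for lengths above a large multiple of $k$, the first answer is order $k^2=(\log_2L)^2$. The second is a factor of order $s+1$ for a codebook $2^s$ times larger, as long as $s/k$ is small. The lower bounds hold for codes satisfying the hypothesis of [1] that the minimum distance is at least twice the mean number of errors plus one. They do not apply to the memoryless BSC.

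Training set sizes for unstructured quantizers are studied in [2–4], and grow polynomially with $L$. For a single real subspace of dimension $k$, with bounded data and squared error, about $k/\eta^2$ patterns suffice up to logarithms; see [4]. Our result shows that binary subspaces behave differently. Sampling is also used for low-rank approximation over $\mathbb F_2$ [5], with a relative error guarantee and sample sizes exponential in $k$. Cluzeau and Tillich [6] give lower bounds for the different task of exact recovery. For the distortion criterion at fixed tolerance, we know of no earlier lower bound growing faster than $k$.

The closest idea comes from matrix completion. Pimentel-Alarcón, Boston and Nowak [7] observe that a vector seen in $k+1$ entries puts only one constraint on a $k$-dimensional subspace, so that $k(N-k)$ such vectors are needed. This does not give our bound, since a wrong subspace may then miss each vector in just one entry. We make each violated constraint cost a constant fraction of $N$. The tool is the multiplication property of algebraic geometry codes, familiar from secret sharing [8].

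The upper bounds adapt known methods. In particular, Bhaskara et al. [9] showed that taking the better of two experts gives bounded regret, and we extend this to $2^s$ experts. Indexing experts by their update times is an idea from [10].

Section 2 states the problem. Section 3 constructs the codes and the channel, and Section 4 proves the lower bound. Section 5 gives the upper bounds. Two lemmas are proved in the Appendix.

## 2. SOURCES AND QUANTIZERS

We write $|x|$ for Hamming weight and $d$ for Hamming distance. Entropies are in bits. A *source* is a probability law $\mu$ on $\mathbb F_2^N$, and a *codebook* is a nonempty set $Q\subseteq\mathbb F_2^N$. The distortion is

$$\operatorname{dist}(y,Q)=\frac{d(y,Q)}N,\qquad D_\mu(Q)=\mathbb E_{Y\sim\mu}\operatorname{dist}(Y,Q).$$

A *procedure with $s$ spare bits*, where $s\ge0$ is an integer, receives a list $G$ of $P$ independent patterns of law $\mu$. It may randomize, and it returns any codebook $Q$ of at most $2^{k+s}$ words, linear or not. Let $P^*(N,k,s,\eta)$ be the least $P$ for which some procedure achieves

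$$\mathbb E\,D_\mu(Q)\le\min_C D_\mu(C)+\eta\quad\text{for every }\mu, \tag{1}$$

where $C$ ranges over linear codes of dimension at most $k$.

In the communication setting, a pattern is $Y=X+Z$. Here $X$ is uniform on a code $C$, and the error pattern $Z$ is independent of $X$. Then

$$D_\mu(C)\le \mathbb E|Z|/N. \tag{2}$$

## 3. THE CONSTRUCTION

Fix $0<\varepsilon\le1/12$. In this section and the next, $c>0$ is a sufficiently small constant and $B$ a sufficiently large one, both depending only on $\varepsilon$. We assume

$$k\ge B,\qquad 0\le s\le ck,\qquad 0<\eta\le c,\qquad N\ge B\bigl(k+\ln(1/\eta)\bigr). \tag{3}$$

### 3.1. Ingredients

Call a linear map $\mathbb F_2^j\to\mathbb F_2^{j'}$ a *good encoder* if every nonzero input has an image of weight at least $j'/4$. By the Gilbert–Varshamov bound, one exists whenever $j'\ge6j$. We write $v*a$ for the componentwise product.

LEMMA 1. *For every $m\ge1$ there are $n\le240m$ and linear codes $K,T\subseteq\mathbb F_{256}^n$ such that $\dim K=m$, the minimum distance of $T$ is at least $n/2$, and $v*a\in T$ for all $v,a\in K$.*

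This known fact is derived in the Appendix. We apply it with $m=\lfloor k/2000\rfloor$, and set

$$h=k-\dim_{\mathbb F_2}T\ge 2m,\qquad \sigma=\max(1,4s)\le m/6.$$

Let $W$ be an information set of $K$, so that restriction maps $K$ bijectively onto $\mathbb F_{256}^W$. Take a good encoder $\Gamma:\mathbb F_2^\sigma\to\mathbb F_2^W$. Using the trace from $\mathbb F_{256}$ to $\mathbb F_2$, define

$$\Lambda:T\to\mathbb F_2^\sigma,\qquad \Lambda(t)=\Gamma^{\mathsf T}(\operatorname{Tr}t_l)_{l\in W}.$$

For nonzero $\lambda\in\mathbb F_2^\sigma$ we have

$$\lambda\cdot\Lambda(v*a)=\sum_{l\in\operatorname{supp}\Gamma\lambda}\operatorname{Tr}(v_la_l). \tag{4}$$

The trace form is nondegenerate. Thus, for uniform $v\in K$, the functional of $a\in K$ in (4) is uniform over a set of $256^{|\Gamma\lambda|}\ge2^{2m}$ functionals.

### 3.2. The Codes

Set

$$b=\lfloor\varepsilon N/3\rfloor,\qquad R=\lfloor b/(2048n)\rfloor,\qquad \Delta=b/8192,\qquad w=\lfloor\Delta/8\rfloor.$$

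By (3), $R\ge1$, and hence $Rn/2\ge\Delta$. Also $w\ge10^{-6}\varepsilon N\ge6k$.

There is one code $C_A$ for each $\mathbb F_2$-linear map $A:\mathbb F_2^h\to K$. A message is a pair $(u,t)\in\mathbb F_2^h\times T$. With $a=Au$, its codeword has four blocks.

| Block | Content | Length |
|---|---|---|
| 0 | $E_0(u,t)$ | all remaining coordinates |
| 1 | $E_1(u)$ | $b$ |
| 2 | for each $l\le n$ and $\gamma\in\mathbb F_{256}$, a *cell* holding $R$ copies of the eight bits of $t_l+\gamma a_l$ | $2048nR$ |
| 3 | $E_3(\Lambda(t))$ | $w$ |

Here $E_0,E_1,E_3$ are good encoders that do not depend on $A$. If $\sigma=1$, we take $E_3$ to be repetition.

Blocks 1–3 have total length at most $\varepsilon N$. Block 0 therefore makes $C_A$ a linear $(N,k)$ code of minimum distance at least $(1-\varepsilon)N/4\ge N/5$.

### 3.3. The Channel

To *jam* a set of coordinates is to add independent fair bits to them. Set

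$$\beta=\frac{12\eta N}{\varepsilon w}\quad\text{if }s=0,\qquad\qquad \beta=1\quad\text{if }s\ge1. \tag{5}$$

Since $\eta\le c$, we have $\beta\le1$. For each transmission, the channel chooses a state independently.

1. *Ordinary state*, with probability $1-\varepsilon$. Blocks 1–3 are jammed.
2. *Test state $v$*, with total probability $\varepsilon$ and with $v$ uniform in $K$. Block 0 is jammed, and so is every cell $(l,\gamma)$ with $\gamma\ne v_l$. The word $E_3(\zeta)$ is added to block 3. Here $\zeta$ is set to zero with probability $\beta$, and is otherwise drawn uniformly from $\mathbb F_2^\sigma$.

The error pattern $Z$ is independent of the codeword, and its law does not depend on $A$. In each state, every bit of $Z$ equals 1 with probability at most $1/2$. Hence

$$\mathbb E|Z|\le(1-\varepsilon)\varepsilon N/2+\varepsilon N/2\le\varepsilon N. \tag{6}$$

### 3.4. What a Pattern Reveals

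Call the unjammed coordinates of blocks 0–2 *clear*. In the ordinary state they encode $(u,t)$. In test state $v$ they encode $(u,t')$, where

$$t'=t+v*Au\in T.$$

We call this pair the *label*. Labels have three properties.

- In each state, the map from messages to labels is a bijection. So the label is uniform over $L=2^k$ values, independently of $A$ and of the state.
- The clear coordinates are determined by the state and the label, without reference to $A$.
- In each state, distinct labels differ in at least $\Delta$ clear coordinates. This follows from the distances of $E_0$, $E_1$ and $T$.

Given the state, the received bits on jammed coordinates are uniform and independent of everything else. All information about $A$ therefore passes through block 3 in a test state. That block shows $E_3(\chi)$, where

$$\chi=\Lambda(t')+\Lambda(v*Au)+\zeta. \tag{7}$$

Finally, let $J$ be the number of jammed coordinates. On these, a fixed word $x$ disagrees with the pattern in $J/2+\xi_x$ places, where $\xi_x$ has mean zero. For a fixed codebook $Q$ of at most $2^{2k}$ words, Hoeffding's inequality gives, conditionally on the state and label,

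$$\Pr\Bigl(\max_{x\in Q}|\xi_x|>\frac{\varepsilon w}{32}\Bigr)\le\tau:=2^{2k+1}\exp\Bigl(-\frac{\varepsilon^2w^2}{512N}\Bigr). \tag{8}$$

By (3) and $w\ge10^{-6}\varepsilon N$, we have $\tau\le e^{-cN}$ and $\tau<\eta$.

## 4. THE LOWER BOUND

Choose $A$ uniformly at random, and let $\mu_A$ be the law of a noisy codeword of $C_A$. We include the random seed of the procedure in $G$.

LEMMA 2. *Let $u\in\mathbb F_2^h$ and $v\in K$ be uniform, and independent of each other and of $(A,G)$. Then*

$$\kappa:=\sigma-H\bigl(\Lambda(v*Au)\mid G,u,v\bigr)\le\sigma\Bigl(2^{1-m}+\frac{2\sigma\beta^2P}{m^2}\Bigr). \tag{9}$$

PROOF. By Section 3.4, one pattern carries at most $\sigma-H(\zeta)$ bits about $A$. This is at most $\sigma\beta^2$. The claim is immediate if $\beta=1$. If $\sigma=1$, it is the standard bound $1-H_2((1-\beta)/2)\le\beta^2$ for binary entropy. The patterns are independent given $A$, so

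$$I(A;G)\le P\sigma\beta^2.$$

Put $r=\lfloor m/\sigma\rfloor\ge m/(2\sigma)$. Let $S$ consist of fresh independent uniform vectors $v_1,\dots,v_r\in K$ and $u_1,\dots,u_m\in\mathbb F_2^h$. Form the array $V_{ij}=\Lambda(v_i*Au_j)$.

The $u_j$ are linearly dependent with probability at most $2^{m-h}\le2^{-m}$. By (4) and a union bound, the $r\sigma$ component functionals of the maps $a\mapsto\Lambda(v_i*a)$ are dependent with probability at most $2^{r\sigma-2m}\le2^{-m}$. For any $S$ with neither dependence, the $Au_j$ are independent and uniform in $K$, and so $V$ is uniform. Therefore

$$(1-2^{1-m})rm\sigma-I(A;G)\le H(V\mid G,S)\le\sum_{i,j}H(V_{ij}\mid G,u_j,v_i)=rm(\sigma-\kappa).$$

The first inequality uses $I(V;G\mid S)\le I(A;G)$. Rearranging proves (9). ∎

THEOREM 1. *Under (3), the codes and the channel of Section 3 have the following properties.*

*(a) The mean number of errors is at most $\varepsilon N$. Every $C_A$ has minimum distance at least $N/5\ge2\varepsilon N+1$. Nearest-codeword decoding in $C_A$ fails with probability at most $e^{-cN}$.*

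*(b) Suppose a procedure with $s$ spare bits, which may know everything except $A$, achieves*

$$\mathbb E\,D_{\mu_A}(Q)\le\mathbb E|Z|/N+\eta \tag{10}$$

*on average over $A$. Then $P\ge ck^2/\eta^2$ if $s=0$, and $P\ge ck^2/s$ if $s\ge1$.*

By (2), condition (10) follows from (1). By the triangle inequality, it also follows if a uniform codeword of $C_A$ has expected distance at most $\eta N$ from $Q$. So the bounds apply both to quantizing the channel output and to approximating the codewords.

PROOF. In (a), only decoding remains to be checked. Any codeword other than the transmitted one has a different label. Outside the event (8) for $Q=C_A$, its distance from the pattern is larger by at least $\Delta-w-\varepsilon w/16>0$.

For (b), let $Y$ be a fresh pattern. Define a *decoy* $Y^\circ$ in the same way, except that in test states $\chi$ is replaced by an independent uniform vector. The decoy and its state are independent of $G$.

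In a test state, $(t',\zeta)$ is independent of $(A,G,u,v)$. So (7) gives $H(\chi\mid G,u,v,t')\ge\sigma-\kappa$. In terms of relative entropy, conditionally on a test state,

$$\mathrm{KL}\bigl((G,v,Y)\,\big\|\,(G,v,Y^\circ)\bigr)\le\kappa. \tag{11}$$

The same bound holds if the fresh pattern is generated with $\zeta=0$.

*Case $s\ge1$.* Here $\sigma=4s$ and $\mathbb E|Z|=\mathbb EJ/2$. Suppose $P\le m^2/(128s)$. Then (9) gives $\kappa\le\sigma/8=s/2$.

In test state $v$, the $2^{k+4s}$ possible pairs of a label and a value of $\chi$ appear on the unjammed coordinates as words at mutual distance at least $w/4$. Call a pattern *covered* if some word of $Q$ is at distance less than $w/8$ from it on these coordinates. A word covers at most one pair, so the decoy is covered with probability at most $2^{-3s}$.

Let $p$ be the probability that $Y$ is covered, given a test state. Data processing in (11) gives $3sp-1\le\kappa$, and hence $p\le1/2$. Using (8) on the jammed coordinates, we obtain

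$$\mathbb E\,d(Y,Q)\ge\frac{\mathbb EJ}2+\frac{\varepsilon w}{16}-\frac{\varepsilon w}{32}-N\tau>\mathbb E|Z|+\eta N.$$

The last step uses $\tau<\eta\le c$. This contradicts (10), so $P>m^2/(128s)$.

*Case $s=0$.* Here $\sigma=1$ and

$$\mathbb E|Z|=\mathbb EJ/2+\varepsilon(1-\beta)w/2. \tag{12}$$

We first show that every codebook of at most $L$ words satisfies

$$\mathbb E\,d(Y^\circ,Q)\ge\mathbb EJ/2+\varepsilon w/2-2N\tau. \tag{13}$$

Fix a state and a label $\ell$. Let $d_\ell(x)$ be the distance of a word $x$ from the pattern on the clear coordinates. Put $d_0=J/2$ in the ordinary state, and $d_0=(J+w)/2$ in a test state. In the latter, block 3 of the decoy is all zeros or all ones with equal probability. Thus

$$d(Y^\circ,x)=d_\ell(x)+d_0+\varphi_x,\qquad \mathbb E\varphi_x=0,\qquad|\varphi_x|\le|\xi_x|+w/2.$$

Let $n_\ell$ count the words $x\in Q$ with $d_\ell(x)<\Delta/2$. A word is counted for at most one label, so the mean of $n_\ell$ over labels is at most 1. Set $\varphi=\varphi_x$ for one fixed counted word, or $\varphi=0$ if there is none.

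Outside the event (8), all $|\varphi_x|\le\Delta/8$, and we claim that

$$d(Y^\circ,Q)-d_0\ge\varphi+(1-n_\ell)\Delta/4. \tag{14}$$

Indeed, an uncounted word has distance at least $d_0+3\Delta/8$, which settles the cases $n_\ell=0$ and $n_\ell=1$. If $n_\ell\ge2$, the left side is at least $-\Delta/8$ and the right side is at most $-\Delta/8$.

On the event (8), inequality (14) fails by at most $2N$. Averaging over the noise, the label and the state proves (13).

Now suppose $P\le m^2/(64\beta^2)$, so that $\kappa\le1/16$. The pattern $Y$ is distributed as the decoy unless the state is a test state and the channel sets $\zeta$ to zero. This has probability $\varepsilon\beta$.

In that case, Pinsker's inequality and (11) show that the probability of $\chi=0$, given $G$, $v$ and the rest of the pattern, differs from $1/2$ by at most $1/4$ on average. Changing $\chi$ changes the distance to $Q$ by at most $w$. So, by (13), (12) and (5),

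$$\mathbb E\,d(Y,Q)\ge\mathbb E\,d(Y^\circ,Q)-\frac{\varepsilon\beta w}4\ge\mathbb E|Z|+\frac{\varepsilon\beta w}4-2N\tau>\mathbb E|Z|+\eta N.$$

This contradicts (10). Hence $P>m^2/(64\beta^2)\ge ck^2/\eta^2$. ∎

## 5. CODEBOOK DESIGN

In Sections 5.1 and 5.2 the source is arbitrary, $N\ge k\ge1$, and $0<\eta\le1/2$. Implied constants in these two sections are absolute.

### 5.1. No Spare Bits

THEOREM 2. *A linear code of dimension at most $k$ with least training distortion satisfies (1) with*

$$P=O\bigl(k\eta^{-2}\min\{N,\ k\ln^2(1/\eta)\}\bigr).$$

PROOF. Let $D_G$ denote training distortion. The expected excess distortion is at most

$$U=\mathbb E\max_C\bigl(D_\mu(C)-D_G(C)\bigr).$$

There are at most $2^{kN}$ codes, so the usual Hoeffding bound gives $U\le\sqrt{kN/P}$.

To remove $N$, fix the training patterns $y_1,\dots,y_P$. Let $f_C=(\operatorname{dist}(y_i,C))_{i\le P}$, with the root mean square norm. Given $0<\alpha\le1$, draw a list $S$ of $q=\lceil16k/\alpha^2\rceil$ independent uniform coordinates. Define $f_C^S$ using relative distance on $S$ alone.

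A union bound over codewords shows that each entry of $f_C-f_C^S$ exceeds $x$ in absolute value with probability at most $2^{k+1}\exp(-2qx^2)$. Integrating gives

$$\mathbb E\|f_C-f_C^S\|^2\le\frac{(k+1)\ln2+1}{2q}\le\frac{\alpha^2}8.$$

Consider any family of vectors $f_C$ at mutual distances at least $\alpha$. By Markov's inequality, some $S$ has $\|f_C-f_C^S\|<\alpha/2$ for at least half of the family. These members have distinct vectors $f_C^S$, each determined by a binary $k\times q$ matrix. The largest size $\mathcal M(\alpha)$ of such a family is therefore at most $2^{kq+1}$, for every training list.

Symmetrization and Dudley's entropy bound [11, Chapters 4 and 5] now give, for $0<\alpha_0\le1/2$,

$$U=O\Bigl(\alpha_0+\frac1{\sqrt P}\int_{\alpha_0}^1\sqrt{\ln\mathcal M(\alpha)}\,d\alpha\Bigr)=O\Bigl(\alpha_0+\frac{k\ln(1/\alpha_0)}{\sqrt P}\Bigr).$$

Take $\alpha_0$ to be a small multiple of $\eta$. ∎

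### 5.2. Spare Bits

An *expert* is a rule that proposes a possibly random linear code of dimension at most $k$ after reading $y_1,\dots,y_{i-1}$. For an expert $e$, let $\ell_i(e)$ be the expected distortion of $y_i$ under its proposal.

UNION ALGORITHM.

- **Step 1.** *Input:* the patterns, a finite set $\mathcal E$ of experts, and $M=2^s\ge2$.
- **Step 2.** *Time selection:* choose $i$ uniformly from $1,\dots,P$.
- **Step 3.** *Expert selection:* draw $M$ experts independently from the law $\pi_i(e)\propto M^{-\sum_{j<i}\ell_j(e)}$.
- **Step 4.** *Output:* the union $Q$ of their proposals at time $i$.

THEOREM 3. *Let $1\le s\le k$. With suitable experts, the Union Algorithm satisfies (1) with either of the sample sizes*

$$P=\Bigl\lceil\frac{kN}{s\eta}\Bigr\rceil,\qquad P=O\Bigl(\frac{k\,(k+\ln(1/\eta))}{s\eta^3}\Bigr).$$

PROOF. Fix the patterns. By Lemma 3 of the Appendix, the expected distortion of $y_i$ under the union formed at time $i$ is at most

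$$-\log_M\sum_e\pi_i(e)M^{-\ell_i(e)}.$$

The sum of these terms telescopes, and is at most $\min_e\sum_i\ell_i(e)+\log_M|\mathcal E|$. For random patterns, the union formed at time $i$ is independent of $y_i$. Therefore

$$\mathbb E\,D_\mu(Q)\le\frac1P\,\mathbb E\min_e\sum_i\ell_i(e)+\frac{\log_2|\mathcal E|}{sP}. \tag{15}$$

Taking one constant expert for each code gives the first sample size.

For the second, put $\theta=\eta/3$. An expert is now a list of at most $k/\theta^2$ pairs $(i,u_i)$, with distinct times $i\le P$ and messages $u_i\in\mathbb F_2^k$. At each time it draws a generator matrix. Column $j$ equals $g\in\mathbb F_2^k$ with probability proportional to

$$\exp\bigl(-4\theta\cdot\#\{\text{earlier listed times }i:\ u_i\cdot g\ne y_{i,j}\}\bigr).$$

We have $\log_2|\mathcal E|\le k\theta^{-2}(k+\log_2(2P))$.

Fix a best code $C$, a $k\times N$ matrix generating it, and the patterns. Build a list in time order. Whenever the current loss $\ell_i$ exceeds $\operatorname{dist}(y_i,C)+\theta$, add $i$ together with the message of a codeword of $C$ nearest to $y_i$. Suppose $q$ times are listed.

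At a listed time, $\ell_i$ is at most the average over $j$ of the probability that $u_i\cdot g\ne y_{i,j}$. Exponential weighting of $2^k$ alternatives at rate $\rho$, over $q$ rounds with losses in $[0,1]$, has regret at most $k\ln2/\rho+q\rho/8$ [12, Theorem 2.2]. Applying this to each column gives

$$q\theta\le\sum_{i\text{ listed}}\bigl(\ell_i-\operatorname{dist}(y_i,C)\bigr)\le\frac{k\ln2}{4\theta}+\frac{q\theta}2.$$

Thus $q\le k/\theta^2$, so the list is one of our experts, and the middle sum is at most $k/\theta$. Every unlisted time contributes an excess of at most $\theta$. By (15),

$$\mathbb E\,D_\mu(Q)-D_\mu(C)\le\theta+\frac k{\theta P}+\frac{k(k+\log_2(2P))}{\theta^2sP}.$$

Since $s\le k$, the second sample size, with a large enough constant, makes this at most $\eta$. ∎

### 5.3. The Optimal Sample Size

COROLLARY 1. *There are absolute constants $c_0,B_0>0$ with the following property. Let $k\ge B_0$, $N\ge B_0k$, $0\le s\le c_0k$, and $e^{-k}\le\eta\le c_0$. Then*

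$$P^*(N,k,s,\eta)=\begin{cases}\Theta(k^2/\eta^2),&s=0,\\ \Theta(k^2/(s\eta)),&s\ge1,\end{cases}$$

*with constants depending only on an upper bound for $N/k$. Moreover, $P^*=\Theta(k^2/(s+1))$ with constants depending only on $\eta$.*

PROOF. Theorems 2 and 3 give the upper bounds. Theorem 1 with $\varepsilon=1/12$ gives the lower bounds, except for the factor $1/\eta$ when $s\ge1$.

To obtain this factor, apply Theorem 1 at tolerance $\eta_0=c$, and put $P_0=ck^2/s$. Consider the source that draws from $\mu_A$ with probability $p=2\eta/\eta_0$, and otherwise emits the zero word. Since $0\in C_A$, the excess distortion of $Q$ on this source is at least

$$p\bigl(D_{\mu_A}(Q)-D_{\mu_A}(C_A)\bigr).$$

Condition on which training patterns come from $\mu_A$. If fewer than $P_0$ do, the bracket has mean at least $\eta_0$, by Theorem 1 and (2). The other case has probability at most $pP/P_0$, and the bracket is always at least $-1$. So (1) implies $\eta\ge p(\eta_0-2pP/P_0)$, which gives $P\ge\eta_0^2P_0/(8\eta)$. ∎

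## 6. CONCLUSIONS

For the quantizer design problem of [1] at fixed tolerance, order $(\log L)^2$ patterns suffice to compete with every linear code of $L$ words, on any source and at any length. At small rates and tolerances this order cannot be lowered once the errors may be dependent. Uniform codewords, large minimum distance, reliable decoding and knowledge of the channel do not remove the obstruction.

The channel we construct has unequal bit error probabilities, and individual error patterns can exceed half the minimum distance. We do not know whether the quadratic bound survives when every error pattern stays below that radius. The exact dependence on $\eta$ for unbounded $N/k$ also remains open. Without spare bits, the gap is at most a factor of order $\ln^2(1/\eta)$.

## APPENDIX

PROOF OF LEMMA 1. For every $i\ge1$, the tower of Garcia and Stichtenoth [13] supplies a function field over $\mathbb F_{256}$ with genus less than $16^i$ and more than $15\cdot16^i$ rational places. Take the least $i\ge1$ with $16^i\ge m$, and set $n=15\cdot16^i\le240m$.

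Choose $n$ rational places for evaluation and one further rational place $O$. By the Riemann–Roch theorem, the space $\mathcal L(2\cdot16^iO)$ has dimension at least $m$. Let $K$ be the evaluation code of an $m$-dimensional subspace, and let $T$ be that of $\mathcal L(4\cdot16^iO)$.

Products of functions in the first space lie in the second. A nonzero function in the second has at most $4\cdot16^i<n/2$ zeros. This proves both the distance bound and the injectivity of evaluation. ∎

The next lemma is an $M$-choice counterpart of [9, Lemma 5], and uses a similar splitting of the tail integral.

LEMMA 3. *If $M\ge2$ and $\ell_1,\dots,\ell_M$ are independent copies of a random variable $\ell\in[0,1]$, then*

$$\mathbb E\min_j\ell_j\le-\log_M\mathbb E\,M^{-\ell}.$$

PROOF. Put $F(x)=\Pr(\ell>x)$ and $z=\mathbb E\min_j\ell_j=\int_0^1F^M$. Then

$$\int_0^z(1-F^M)=\int_z^1F^M. \tag{16}$$

Let $f=F(z)$. On $[0,z]$ we have $1-F^M\ge Mf^{M-1}(1-F)$, and on $[z,1]$ we have $F^M\le f^{M-1}F$. If $f>0$, equation (16) therefore gives

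$$M\int_0^z(1-F)\le\int_z^1F.$$

This also holds if $f=0$, since both sides of (16) then vanish. As $1/M\le M^{-x}\le1$ on $[0,1]$, we conclude that

$$\frac{M^{-z}-\mathbb E\,M^{-\ell}}{\ln M}=\int_z^1M^{-x}F(x)\,dx-\int_0^zM^{-x}(1-F(x))\,dx\ge0.\qquad∎$$

## REFERENCES

1. S. Rampone, Linear codes interpolation from noisy patterns by means of a vector quantization process, *Computers Math. Applic.* **30** (11), 91–106 (1995).
2. D. Cohn, E.A. Riskin and R. Ladner, Theory and practice of vector quantizers trained on small training sets, *IEEE Trans. on Pattern Analysis and Machine Intelligence* **16** (1) (1994).
3. P.L. Bartlett, T. Linder and G. Lugosi, The minimax distortion redundancy in empirical quantizer design, *IEEE Trans. on Inf. Theory* **44** (5), 1802–1813 (1998).
4. M.S. Bucarelli, M.F. Larsen, C. Schwiegelshohn and M.B. Toftrup, On generalization bounds for projective clustering, arXiv:2310.09127 (2023).
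5. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D.P. Woodruff, A PTAS for $\ell_p$-low rank approximation, arXiv:1807.06101 (2018).
6. M. Cluzeau and J.-P. Tillich, On the code reverse engineering problem, In *Proc. IEEE International Symposium on Information Theory*, (2008).
7. D.L. Pimentel-Alarcón, N. Boston and R.D. Nowak, A characterization of deterministic sampling patterns for low-rank matrix completion, arXiv:1503.02596 (2015).
8. H. Chen and R. Cramer, Algebraic geometric secret sharing schemes and secure multi-party computations over small fields, In *Proc. CRYPTO*, (2006).
9. A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala, Online learning and bandits with queried hints, arXiv:2211.02703 (2022).
10. S. Ben-David, D. Pál and S. Shalev-Shwartz, Agnostic online learning, In *Proc. COLT*, (2009).
11. M.J. Wainwright, *High-Dimensional Statistics*, Cambridge University Press, (2019).
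12. N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, (2006).
13. A. Garcia and H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields, *J. Number Theory* **61**, 248–273 (1996).
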